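# Strongly Convergent Splitting of Monotone Inclusions into Countably Many Blocks: A Sharp Threshold for Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which maximal monotone operators can be written exactly as a countable family of low-dimensional monotone operators, coupled by a monotone affine operator with square-summable multipliers. Such a splitting exists if and only if the resolvent is computed by a strongly convergent Halpern iteration built from the block resolvents and one affine mapping that is jointly nonexpansive in the input and the iterate. Every strongly monotone Lipschitz operator on $\mathbb R^d$ splits into one-dimensional blocks. For the normal cone of the real positive semidefinite $n\times n$ matrices there is a dichotomy. One-dimensional blocks suffice if $n\le5$. If $n\ge6$, some block must have dimension at least $n(n+1)/2$, the dimension of the whole problem. For positive Hilbert–Schmidt operators on $\ell^2$, no countable family of finite-dimensional blocks suffices. With finitely many blocks, the bound $n(n+1)/2$ holds for all $n\ge3$. We also obtain a strongly convergent single-loop method for consistent split variational inclusions whose two operators split.

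**Keywords:** split variational inclusion; maximal monotone operator; countable family; strong convergence; semidefinite cone; lifts of convex sets

## 1. Introduction

Let $H$ be a real Hilbert space. The resolvent of a maximal monotone operator $B:H\to2^H$ is $J^B=(I+B)^{-1}$. We write $N_C$ for the normal cone operator of a nonempty closed convex set $C$; its resolvent is the metric projection $P_C$. The fixed point set of a mapping $S$ is $\mathrm{Fix}(S)$.

Given maximal monotone operators $B_1,B_2$ on Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$, the split variational inclusion problem [1,2] asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.\tag{1}$$
It is usually treated through the mapping
$$G=J^{B_1}\big(I+\gamma A^*(J^{B_2}-I)A\big),\qquad \gamma>0,\quad \gamma\|A\|^2<1.\tag{2}$$
Ceng and Yuan [3] combined $G$ with a countable family of nonexpansive mappings in an implicit step, and proved strong convergence when a common solution exists.

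Their method, like splitting methods in general [4], starts from a problem that is already divided into pieces that can be evaluated. It allows linear coupling, implicit equations and countably many pieces. We ask whether these three devices suffice to divide every monotone inclusion into elementary pieces.

**Definition 1.** Let $\{E_k\}$ be a finite or countable family of Hilbert spaces, with Hilbert direct sum $E$. Let $M_k$ be maximal monotone on $E_k$, and let $L$ be a maximal monotone operator on $H\times E$ with affine graph. These data form a *splitting* of a maximal monotone operator $B$ on $H$ if
$$x^*\in Bx\iff \exists\,p,q\in E:\quad (x^*,-q)\in L(x,p),\quad q_k\in M_kp_k\ \text{ for all }k.\tag{3}$$
We call the $M_k$ *blocks* and $(p,q)$ a *multiplier* for $(x,x^*)$. The splitting is *scalar* if $E_k=\mathbb R$ and $M_k=N_{[0,\infty)}$ for all $k$.

For example, if $L$ is the normal cone of the graph of a bounded linear operator $A:H\to E$, then (3) says $B=A^*(\bigoplus_kM_k)A$. If $L$ and the $M_k$ are normal cones and $B=N_C$, then (3) describes $C$ as a projection of an affine section of a product, with Lagrange multipliers for all linear objectives that attain their maximum on $C$. A scalar splitting turns $x^*\in Bx$ into a monotone linear complementarity problem in $\ell^2$.

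Much is known about approximation. Goujon [5] showed that compositions of affine nonexpansive mappings and coordinatewise positive parts approximate every nonexpansive mapping between Euclidean spaces on compact sets; see also [6]. The size of polyhedral approximations of conic constraints is studied in [7,8], and conic representations of monotone operators in [9].

Exact representations by finitely many blocks are the subject of the theory of lifts [10,11]. Let $K_n$ be the cone of real positive semidefinite $n\times n$ matrices, in the space of symmetric matrices with the trace inner product, and put $d_n=n(n+1)/2$. Fawzi [12] proved that $K_3$ has no lift over a finite product of second-order cones. Averkov [13] proved that $K_n$ has no lift over finitely many smaller semidefinite cones. Saunderson [14] extended this to cones with short chains of faces, which gives a lower bound linear in $n$ on the dimension of arbitrary factors. These results all require the number of factors to be finite.

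Here we allow countably many arbitrary monotone blocks. Theorem 1 shows that a splitting is exactly what makes the associated iteration converge strongly to the resolvent. Theorem 2 gives a scalar splitting of every strongly monotone Lipschitz operator on $\mathbb R^d$. Our main result, Theorem 3, determines the least possible value of $\sup_k\dim E_k$ for $N_{K_n}$:

| | $3\le n\le5$ | $n\ge6$ |
|---|---|---|
| finitely many blocks | $d_n$ | $d_n$ |
| countably many blocks | $1$ | $d_n$ |

Thus countable families remove the known obstructions completely up to order five, and from order six on they do not save a single dimension. Theorem 3 also covers the cone $K_\infty$ of positive Hilbert–Schmidt operators on $\ell^2$, for which we put $d_\infty=\infty$. To our knowledge, both rows of the table are new.

## 2. Preliminaries

We use standard facts on monotone operators from [15]. When two points are compared, $\Delta$ denotes the difference of corresponding quantities.

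By Minty's theorem, $M\mapsto 2J^M-I$ is a bijection from the maximal monotone operators onto the nonexpansive self-mappings, and $q\in Mp$ if and only if $(2J^M-I)(p+q)=p-q$.

A *block scheme* consists of an affine nonexpansive mapping $U=(U_1,U_2)$ of $H\times E$ and a mapping $R:E\to E$ of the form $Ra=(R_ka_k)_k$, with every $R_k$ nonexpansive. It determines data $L,M_k$ through $U=2J^L-I$ and $R_k=2J^{M_k}-I$. Every splitting arises in this way. Indeed, the corresponding $R$ maps $E$ into $E$, because it sends $p+q$ to $p-q$ for any one multiplier. For a scalar splitting, $Ra=(|a_k|)_k$.

Given a block scheme, let $\widetilde B$ be the operator defined by the right side of (3). It is monotone, since
$$\langle\Delta x,\Delta x^*\rangle\ \ge\ \sum_k\langle\Delta p_k,\Delta q_k\rangle,\qquad \langle\Delta p_k,\Delta q_k\rangle\ge0.\tag{4}$$
Hence the scheme splits a maximal monotone operator $B$ as soon as $\mathrm{Gph}(B)\subset\mathrm{Gph}(\widetilde B)$. Put
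$$T(w,a)=\tfrac12\big(w+U_1(w,Ra)\big),\qquad S(w,a)=U_2(w,Ra).$$
Convexity of the squared norm gives
$$\|\Delta T\|^2+\tfrac12\|\Delta S\|^2\le\|\Delta w\|^2+\tfrac12\|\Delta a\|^2.\tag{5}$$
The conditions in (3) read $R(p+q)=p-q$ and $U(x+x^*,p-q)=(x-x^*,p+q)$. Taking $a=p+q$, we find
$$w-x\in\widetilde Bx\iff\exists\,a\in E:\quad S(w,a)=a,\quad T(w,a)=x.\tag{6}$$

**Lemma 1.** *Let $S$ be a nonexpansive self-mapping of a Hilbert space, and let $a_0=0$, $a_{j+1}=\frac{j+1}{j+2}Sa_j$. If $\mathrm{Fix}(S)\ne\emptyset$, then $\{a_j\}$ converges in norm to a fixed point. Otherwise $\{a_j\}$ is unbounded.*

**Proof.** The first assertion is Wittmann's theorem [16]. The second is standard. If $\{a_j\}$ is bounded and $C=\sup_j\|Sa_j\|$, then
$$(j+2)\|a_{j+1}-a_j\|\le(j+1)\|a_j-a_{j-1}\|+\frac C{j+1}.$$
Thus $a_{j+1}-a_j\to0$, and so $a_j-Sa_j\to0$. By demiclosedness, every weak cluster point is a fixed point. □

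**Lemma 2** ([3], Lemma 1)**.** *If $\Gamma\neq\emptyset$, then $\mathrm{Fix}(G)=\Gamma$.*

Call a function $c$ on a product set $P\times P'$ *factorable* if $c(z,z')=\langle p(z),q(z')\rangle$ for some mappings $p,q$ into the nonnegative cone $\ell^2_+$. This property is preserved by finite sums, by extension by zero to a larger product, and by multiplication by a nonnegative function of one variable.

The next lemma combines the factorization principle of [10,11] with the "lurking isometry" argument of realization theory [17].

**Lemma 3.** *Let $\Sigma\subset H\times H$ be nonempty. Suppose that $p,q:\Sigma\to\ell^2_+$ satisfy*
$$\langle x-y,x^*-y^*\rangle=\langle p(z),q(z')\rangle+\langle p(z'),q(z)\rangle$$
*for all $z=(x,x^*)$ and $z'=(y,y^*)$ in $\Sigma$. Then there is a block scheme with $E=\ell^2$ and $R_k=|\cdot|$ such that $\Sigma\subset\mathrm{Gph}(\widetilde B)$.*

**Proof.** Taking $z=z'$ gives $\langle p(z),q(z)\rangle=0$. Hence $-q_k(z)\in N_{[0,\infty)}(p_k(z))$, and $\langle\Delta x,\Delta x^*\rangle+\langle\Delta p,\Delta q\rangle=0$ for any two points of $\Sigma$. Therefore
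$$(x+x^*,\,p+q)\longmapsto(x-x^*,\,p-q)$$
is well defined and preserves distances. It extends to an affine isometry on the closed affine hull of its domain. Let $U$ be this extension composed with the projection onto that hull. Then $(x^*,q)\in L(x,p)$, so $(p,-q)$ is a multiplier. □

**Lemma 4.** *Let $c(z,z')=\delta+\sum_{i=1}^rf_i(z)g_i(z')$, where $\sum_i\|f_i\|_\infty\|g_i\|_\infty\le\delta$. Then $c$ is factorable with $\|p(z)\|^2,\|q(z')\|^2\le2\delta$.*

**Proof.** Discard zero terms and rescale so that $\|f_i\|_\infty=\|g_i\|_\infty=a_i$. Give $p$ the entries $(a_i\pm f_i)/\sqrt2$ and $(\delta-\sum_ia_i^2)^{1/2}$. Define $q$ in the same way from the $g_i$. □

The remaining lemmas concern the function
$$\varphi(s,x;t,y)=s-t+x\cdot y,\qquad s,t\in\mathbb R,\quad x,y\in\mathbb R^m.$$
It is the inner product of the vectors
$$u=(1,s,x),\qquad v=(-t,1,y)\tag{7}$$
of $\mathbb R^{m+2}$.

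**Lemma 5.** *If $0\le m\le3$, then $\varphi^2$ is factorable on $P\times P'$ for all bounded sets $P,P'\subset\mathbb R^{1+m}$.*

**Proof.** Let $Q,Q'\subset\mathbb R^m$ be half-open dyadic cubes of side $2^{-k}$, $k\ge0$, with lower corners $a,b$. For integers $i,j$, consider the *cell*
$$\{(s,x)\in P:\ x\in Q,\ \lfloor4^k(s+(x-a)\cdot b)\rfloor=i\}\times\{(t,y)\in P':\ y\in Q',\ \lfloor4^k(t-a\cdot y)\rfloor=j\}.$$
We call $k$ its level and $i-j$ its index. The cells of each level partition $P\times P'$. Since
$$\varphi=[s+(x-a)\cdot b]-[t-a\cdot y]+(x-a)\cdot(y-b),$$
on a cell we have
$$4^k\varphi=(i-j)+f_0(s,x)-g_0(t,y)+\sum_{l=1}^mf_l(x)g_l(y),\tag{8}$$
where all $f_l,g_l$ take values in $[0,1]$. In particular, $|4^k\varphi-(i-j)|\le5$.

Call a cell *good* if $|i-j|\ge9$. A point in a good cell lies in a good cell at the next level, because $4(9-5)-5\ge9$. A point in a cell that is not good has index at most $57$ in absolute value at the next level. Points with $\varphi\ne0$ eventually lie in good cells, and points with $\varphi=0$ never do.

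Hence $\{\varphi\ne0\}$ is partitioned into product sets of two kinds: the finitely many good cells of level $0$, and the nonempty intersections of a good cell of level $k\ge1$ with a cell of level $k-1$ that is not good.

On each such set, (8) and Lemma 4 give $4^k|\varphi|=\langle p,q\rangle$, with $\|p\|$ and $\|q\|$ bounded by a constant independent of the set. Thus
$$\varphi^2=\langle4^{-k}p\otimes p,\ 4^{-k}q\otimes q\rangle$$
there. Extend these factors by zero and concatenate them.

A fixed point $(s,x)$ belongs to the first factor of at most $C2^{km}$ sets of level $k$, since such a set is determined by $Q'$ and by its two bounded indices. The same holds for a fixed point $(t,y)$. The concatenated factors therefore have squared norms at most
$$C'\sum_{k\ge0}2^{km}16^{-k},$$
which is finite for $m\le3$. □

Call $(f,g)$ an *admissible pair of rank $\kappa$* if $f,g:\mathbb R^{1+m}\to\mathbb R^\kappa$ are bounded Borel functions with compact support, and the function $c=\langle f(s,x),g(t,y)\rangle$ satisfies $0\le c\le\varphi^2$ everywhere. Put
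$$\Psi(\tau)=\iiint c(s,x;\,s+x\cdot y-\tau,\,y)\,ds\,dx\,dy,\qquad \Lambda_\varepsilon(c)=\int_1^2\frac{\Psi(\varepsilon\tau)}{(\varepsilon\tau)^2}\,d\tau.\tag{9}$$
The number $\Lambda_\varepsilon(c)$ measures the share of $\varphi^2$ carried by $c$ where $\varphi$ is of size $\varepsilon$.

The next estimate is the classical smoothing property of the Radon transform. Related uses appear in [18,19].

**Lemma 6.** *If $m=4$, every admissible pair satisfies $\Lambda_\varepsilon(c)\le2\pi^2\|f\|_2\|g\|_2$ for all $\varepsilon>0$.*

**Proof.** Let $\hat f(\xi,x)=\int e^{-i\xi s}f(s,x)\,ds$, and define $\hat g$ likewise. Parseval's identity gives, for every $\tau$,
$$\Psi(\tau)=\frac1{2\pi}\int e^{-i\xi\tau}\mathcal I(\xi)\,d\xi,\qquad \mathcal I(\xi)=\iint e^{i\xi x\cdot y}\,\overline{\hat f(\xi,x)}\cdot\hat g(\xi,y)\,dx\,dy.$$
Put $\nu(\xi)=\|\hat f(\xi,\cdot)\|_2\|\hat g(\xi,\cdot)\|_2$, so that $\int\nu\le2\pi\|f\|_2\|g\|_2$. The supports are compact, so $|\mathcal I|\le C\nu$. Plancherel's theorem in $\mathbb R^4$ gives $\xi^2|\mathcal I(\xi)|\le4\pi^2\nu(\xi)$.

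Hence $\Psi\in C^2(\mathbb R)$ and $|\Psi''|\le4\pi^2\|f\|_2\|g\|_2$. Since $\Psi\ge0$ and $\Psi(0)=0$, also $\Psi'(0)=0$. Taylor's formula completes the proof. □

The last lemma is the source of the dimension bound.

**Lemma 7.** *Let $m\ge1$. If $(f,g)$ is an admissible pair of rank $\kappa<d_{m+2}$, then $\Lambda_\varepsilon(c)\to0$ as $\varepsilon\to0$.*

**Proof.** Suppose that $\Lambda_\varepsilon(c)\ge\theta>0$ for arbitrarily small $\varepsilon$. We magnify $c$ near $\{\varphi=0\}$, in such a way that the limit depends only on $\varphi$.

**Step 1.** We define the magnifications. Give $Z=\mathbb R\times\mathbb R^m\times\mathbb R^m$ the Heisenberg group law
$$(r,a,b)(s,x,y)=(r+s-b\cdot x,\ a+x,\ b+y).$$
Lebesgue measure is invariant under left and right translations. For $\eta=(s,x,y)$ and $\tau\ne0$, put
$$h(\eta,\tau)=\tau^{-2}c(s,x;\,s+x\cdot y-\tau,\,y).$$
Then $0\le h\le1$, and all the functions $h(\cdot,\tau)$ vanish outside one compact set $Z_0$.

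Let $\varepsilon<1$ and $0\le j\le j_\varepsilon=\lfloor\log_2(1/\varepsilon)\rfloor$. Put $\delta=2^{-j}$ and $\delta'=\varepsilon2^j$, so that $\delta,\delta'\le1$ and $\delta\delta'=\varepsilon$. The mapping $D_j(s,x,y)=(\varepsilon s,\delta x,\delta'y)$ is an automorphism of $Z$. For $\zeta=(r,a,b)\in Z$, define
$$h_{\varepsilon,j,\zeta}(\eta,\tau)=h(\zeta\,D_j\eta,\ \varepsilon\tau).$$
With $t=s+x\cdot y-\tau$, direct substitution gives
$$\tau^2h_{\varepsilon,j,\zeta}=\varepsilon^{-2}\big\langle f(r+\varepsilon s-\delta b\cdot x,\ a+\delta x),\ g(r+a\cdot b+\varepsilon t+\delta'a\cdot y,\ b+\delta'y)\big\rangle.\tag{10}$$
This is again a sum of $\kappa$ products of a function of $(s,x)$ and a function of $(t,y)$.

**Step 2.** We prove a square function estimate. The vector fields $X_i=\partial_{x_i}-y_i\partial_s$ and $Y_i=\partial_{y_i}$ generate one-parameter groups of right translations, so they are skew-adjoint on $L^2(Z)$. Let $X$ be one of these fields and let $\Theta\in C_c^\infty(Z\times\mathbb R)$. We claim that
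$$\sum_{j=0}^{j_\varepsilon}\int_Z\Big|\iint h_{\varepsilon,j,\zeta}\,X\Theta\,d\eta\,d\tau\Big|^2d\zeta\ \le\ 3\,|Z_0|\,\|\Theta-X^2\Theta\|_1^2.\tag{11}$$

Let $\sigma_j=2^{-j}$ if $X=X_i$, and $\sigma_j=\varepsilon2^j$ if $X=Y_i$. Applying $X$ to a function of the form $\eta\mapsto F(\zeta D_j\eta)$ gives $\sigma_j(XF)(\zeta D_j\eta)$. Fix $\tau\neq0$ and put
$$F=h(\cdot,\varepsilon\tau),\qquad F_j=\sigma_jX(I-\sigma_j^2X^2)^{-1}F.$$
Integration by parts yields
$$\int F(\zeta D_j\eta)\,X\Theta\,d\eta=-\int F_j(\zeta D_j\eta)\,(\Theta-X^2\Theta)\,d\eta.$$
By Minkowski's inequality and right invariance, the $L^2(d\zeta)$ norm of this expression is at most $\|F_j\|_2\,\|(\Theta-X^2\Theta)(\cdot,\tau)\|_1$.

The $\sigma_j$ form a geometric progression of ratio $2$ or $1/2$. Hence
$$\sum_j\frac{(\sigma_j\lambda)^2}{(1+(\sigma_j\lambda)^2)^2}\le3\qquad(\lambda\in\mathbb R),$$
and the spectral theorem gives $\sum_j\|F_j\|_2^2\le3\|F\|_2^2\le3|Z_0|$. Minkowski's inequality in $\tau$ now proves (11).

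**Step 3.** We pass to a nonzero limit that depends only on $\tau$. Let $m_{\varepsilon,j}(\zeta)\in[0,1]$ be the integral of $h_{\varepsilon,j,\zeta}$ over $[0,1]^{2m+1}\times[1,2]$. Right invariance gives $\int m_{\varepsilon,j}\,d\zeta=\Lambda_\varepsilon(c)$. Since $D_j$ maps the unit cube into itself, $m_{\varepsilon,j}$ vanishes outside a compact set $Z_1$ independent of $\varepsilon$ and $j$. Therefore, whenever $\Lambda_\varepsilon(c)\ge\theta$, the set
$$\{\zeta:\ m_{\varepsilon,j}(\zeta)\ge\theta/(2|Z_1|)\}\tag{12}$$
has measure at least $\theta/2$ for every $j$.

Choose test functions $\Theta_1,\Theta_2,\dots$ such that every test function is a $C^1$ limit of some of them, with supports in a common compact set. Fix $N$, and sum (11) over $\Theta_1,\dots,\Theta_N$ and the $2m$ fields. The resulting bound $C_N$ does not depend on $\varepsilon$. Hence there are an index $j$ and a point $\zeta$ in (12) such that
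$$\sum_{l\le N}\sum_X\Big|\iint h_{\varepsilon,j,\zeta}\,X\Theta_l\Big|^2\le\frac{2C_N}{\theta(j_\varepsilon+1)}.$$
Take $\varepsilon$ so small that the right side is below $1/N$, and call the resulting function $h_N$.

A subsequence of $\{h_N\}$ converges weak* in $L^\infty$ to a function $h_\infty$ with $0\le h_\infty\le1$. By (12), $h_\infty\neq0$. Moreover, $X_ih_\infty=Y_ih_\infty=0$ in the sense of distributions. Since $[X_1,Y_1]=\partial_s$, the function $h_\infty$ depends only on $\tau$. Put $\rho(\tau)=\tau^2h_\infty(\tau)$. Passing to the limit in (10), we obtain
$$\det\Big[\iint\rho(\varphi)\,\alpha_i(s,x)\,\beta_l(t,y)\Big]_{i,l=0}^{\kappa}=0\tag{13}$$
for all $\alpha_i,\beta_l\in C_c(\mathbb R^{1+m})$.

**Step 4.** We derive a contradiction. In (13), let the test functions concentrate at $x=0$ and $y=0$. It follows that the space $V=\{\rho*\beta:\beta\in C_c^\infty(\mathbb R)\}$ has dimension at most $\kappa$. It is invariant under differentiation. Its elements therefore solve a linear differential equation with constant coefficients, and are real analytic. As $\rho$ is an $L^1_{\rm loc}$ limit of elements of $V$, it agrees almost everywhere with an element of $V$, with which we identify it.

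Since $\rho\neq0$ and $0\le\rho(\tau)\le\tau^2$, we have $\rho(\tau)=a\tau^k+O(\tau^{k+1})$ near $0$, with $a\ne0$ and $k\ge2$. By (13) and continuity, every finite matrix of values of the kernel $\rho(\varphi)$ has rank at most $\kappa$. Replace $(s,x;t,y)$ by $(\varepsilon s,\varepsilon x;\varepsilon t,y)$, divide by $a\varepsilon^k$ and let $\varepsilon\to0$. The same rank bound follows for
$$\varphi^k=\langle u^{\otimes k},v^{\otimes k}\rangle,$$
with $u,v$ as in (7). But each of the families $\{u^{\otimes k}\}$ and $\{v^{\otimes k}\}$ spans the symmetric $k$-tensors on $\mathbb R^{m+2}$. Hence $\kappa\ge\binom{m+k+1}{k}\ge d_{m+2}$, a contradiction. □

## 3. Main Results

For a block scheme and an input $w\in H$, consider the iteration
$$a_0=0,\qquad a_{j+1}=\frac{j+1}{j+2}\,S(w,a_j),\qquad x_j=T(w,a_j).\tag{14}$$
Each step uses the affine mapping and every block resolvent once.

**Theorem 1.** *Let $B$ be maximal monotone on $H$, and fix the spaces $E_k$. The following are equivalent.*

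*(a) $B$ has a splitting with block spaces $E_k$.*

*(b) There is a block scheme such that, for every $w$, the sequence $\{a_j\}$ in (14) converges in norm and $x_j\to J^Bw$ in norm.*

*(c) There is a block scheme such that, for every $w$, the sequence $\{a_j\}$ is bounded and $x_j\to J^Bw$ weakly.*

**Proof.** Assume (a). By (6), $S(w,\cdot)$ has a fixed point, and $T(w,a)=J^Bw$ at every fixed point $a$. Lemma 1 gives (b), which implies (c).

Assume (c). By Lemma 1, $\{a_j\}$ converges in norm to a fixed point $a$ of $S(w,\cdot)$, and then $T(w,a)=J^Bw$. By (6), $(J^Bw,w-J^Bw)\in\mathrm{Gph}(\widetilde B)$. These points exhaust $\mathrm{Gph}(B)$, so (a) holds. □

**Theorem 2.** *Every strongly monotone Lipschitz operator $B:\mathbb R^d\to\mathbb R^d$ has a scalar splitting.*

**Proof.** Let $\mu$ and $\ell$ be the strong monotonicity and Lipschitz constants. The operator $B$ is maximal monotone. By Lemma 3, it suffices to show that the symmetric function $c(x,x')=\langle x-x',Bx-Bx'\rangle$ is factorable. Below, $C$ denotes constants depending only on $d,\mu,\ell$.

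**Step 1.** We form a Whitney decomposition of $\{x\ne x'\}$. Put $\lambda=8\ell d^{3/2}/\mu$. Call two half-open dyadic cubes $Q,Q'$ of the same side $\sigma\in2^{\mathbb Z}$ *separated* if $\mathrm{dist}(Q,Q')\ge\lambda\sigma$. Children of separated cubes are separated. Hence the products $Q\times Q'$ of separated cubes whose parents are not separated partition $\{x\ne x'\}$. Such pairs satisfy $\mathrm{dist}(Q,Q')\le C\sigma$, so each cube occurs in at most $C$ of them.

**Step 2.** We factor $c$ on one of these products. Let $x_0,x_0'$ be the lower corners of $Q,Q'$, and put
$$e=x_0-x_0',\qquad b=Bx_0-Bx_0',\qquad \xi=x-x_0,\qquad \beta=Bx-Bx_0.$$
Define $\xi',\beta'$ in the same way from $x'$ and $x_0'$. Then
$$\begin{aligned}c=\langle e,b\rangle&+\big[\langle e,\beta\rangle+\langle\xi,b\rangle+\langle\xi,\beta\rangle\big]-\big[\langle e,\beta'\rangle+\langle\xi',b\rangle-\langle\xi',\beta'\rangle\big]\\&-\langle\xi,\beta'\rangle-\langle\beta,\xi'\rangle.\end{aligned}$$
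This has the form in Lemma 4, with $2d+2$ products. Since $\|e\|\ge\lambda\sigma\ge\sigma$, the sum of the products of their supremum norms is at most
$$8\ell d^{3/2}\sigma\|e\|\le\mu\|e\|^2\le\langle e,b\rangle.$$
Thus $c=\langle p,q\rangle$ on $Q\times Q'$, with $\|p\|^2,\|q\|^2\le C\sigma^2$.

**Step 3.** We make the factors square-summable. If $\sigma\ge1$ and $0\in\overline Q$, replace $(p,q)$ by $(\sigma^{-2}p,\sigma^2q)$. If $\sigma\ge1$ and $0\in\overline{Q'}$, replace it by $(\sigma^2p,\sigma^{-2}q)$. The two cases exclude each other. Extend all factors by zero and concatenate them.

Fix $x$. Each scale $\sigma<1$ contributes at most $C\sigma^2$ to $\|p(x)\|^2+\|q(x)\|^2$. If $\sigma>\max\{1,\|x\|\}$, the closure of the cube containing $x$ contains $0$, so this scale contributes at most $C\sigma^{-2}$. Only finitely many scales remain, and the total is finite. The factorization also holds on the diagonal, where both sides vanish. □

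**Theorem 3.** *Let $1\le n\le\infty$.*

*(i) If $n\le5$, then $N_{K_n}$ has a scalar splitting.*

*(ii) If $6\le n\le\infty$, every splitting of $N_{K_n}$ has a block with $\dim E_k\ge d_n$.*

*(iii) If $n\ge3$, every splitting of $N_{K_n}$ with finitely many blocks has a block with $\dim E_k\ge d_n$.*

The bound in (ii) and (iii) is attained by the single block $N_{K_n}$.

**Proof.** We divide the proof into six steps.

**Step 1.** We prove (i). The case $n=1$ is trivial, so let $2\le n\le5$. For any unit vectors $u,v$, there is an orthonormal basis in which $u_1\ne0$ and $v_2\ne0$. By compactness, the product of two unit spheres has a finite partition into product sets, on each of which $|u_1|$ and $|v_2|$ are bounded away from zero in a suitable basis.

On such a set, $u/u_1$ and $v/v_2$ have the form (7) with bounded coordinates and $m=n-2\le3$. Moreover, $\langle u,v\rangle^2=u_1^2v_2^2\varphi^2$. By Lemma 5, there are mappings $p,q$ into $\ell^2_+$ with
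$$\langle u,v\rangle^2=\langle p(u),q(v)\rangle\qquad\text{for all unit vectors }u,v.$$

For each $X\in K_n$, choose a spectral decomposition $X=\sum_i\lambda_iu_iu_i^\top$. Put $p(X)=\sum_i\lambda_ip(u_i)$ and $q(X)=\sum_i\lambda_iq(u_i)$. Then $\langle X,Y\rangle=\langle p(X),q(Y)\rangle$ on $K_n\times K_n$.

The graph of $N_{K_n}$ consists of the pairs $(X,-Y)$ with $X,Y\in K_n$ and $\langle X,Y\rangle=0$. For two such pairs,
$$\langle X-X',\,Y'-Y\rangle=\langle X,Y'\rangle+\langle X',Y\rangle.$$
Lemma 3 now gives (i).

For (ii) and (iii), put $m=n-2\geq1$, and read $\mathbb R^\infty$ as $\ell^2$. Suppose that a block scheme has $\dim E_k<d_n$ for all $k$, and that
$$(uu^\top,0)\in\mathrm{Gph}(\widetilde B),\qquad(0,-vv^\top)\in\mathrm{Gph}(\widetilde B)\qquad\text{for all }u,v\in\mathbb R^n.\tag{15}$$
All these points lie in the graph of $N_{K_n}$. It therefore suffices to reach a contradiction when $n\ge6$ or the number of blocks is finite.

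**Step 2.** We decompose $\langle u,v\rangle^2$ into nonnegative kernels of small rank. Fix a multiplier for $(0,0)$. Choose multipliers for the points in (15) and subtract the fixed one. Denote the results by $(p(u),q(u))$ and $(p'(v),q'(v))$.

The left side of (4) vanishes for two points of the first kind in (15). It also vanishes for a point of either kind paired with $(0,0)$. Hence, for all $k,u,\tilde u,v$,
$$\langle p_k(u),q_k(u)\rangle=\langle p_k'(v),q_k'(v)\rangle=\langle p_k(u)-p_k(\tilde u),\,q_k(u)-q_k(\tilde u)\rangle=0.\tag{16}$$

The quadratic form $\langle x,x^*\rangle-\langle p,q\rangle$ is nonnegative on the linear space of vectors $(x,p,x^*,-q)$ parallel to $\mathrm{Gph}(L)$. By (16), it vanishes at the two vectors
$$(uu^\top,\,p(u),\,0,\,-q(u)),\qquad(0,\,p'(v),\,-vv^\top,\,-q'(v))$$
of that space. The zeros of a nonnegative quadratic form constitute a subspace, so it also vanishes at their difference. This gives
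$$\langle u,v\rangle^2=\sum_kc_k(u,v),\qquad c_k(u,v)=\langle p_k(u)-p_k'(v),\,q_k(u)-q_k'(v)\rangle\ge0.\tag{17}$$

By (16), $c_k=\langle f_k(u),g_k(v)\rangle$, where $f_k=(p_k,q_k)$ and $g_k=-(q_k',p_k')$. Let $V_k\subset E_k\times E_k$ be the span of the vectors $f_k(u)$. By (16) and polarization, $\langle p,q\rangle=0$ for all $(p,q)\in V_k$. Thus $(p,q)\mapsto p+q$ is injective on $V_k$, and
$$\dim V_k\le\dim E_k<d_n.$$
We replace $g_k$ by its orthogonal projection onto $V_k$. This leaves $c_k$ unchanged.

**Step 3.** We choose the multipliers measurably. Let $Q=\prod_{i=1}^{m}[0,2^{-i}]$, and let $\mu$ be the product of the uniform probability measures on the factors. The set $Q$ is compact also for $m=\infty$, and $0\le x\cdot y\le1/3$ on $Q\times Q$. Parametrize $u$ and $v$ by (7), with $(s,x)$ and $(t,y)$ in $P=[0,2]\times Q$. Give $P$ the measure $ds\otimes\mu$.

The space $E$ is separable, and the relation "$(p,q)$ is a multiplier for $(x,x^*)$" is closed. By the Jankov–von Neumann theorem, a closed relation between Polish spaces with nonempty sections has a universally measurable selection ([20], Theorems 18.1 and 21.10). We use such selections in Step 2.

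By Lusin's theorem, the two selections are continuous on compact sets $F,F'\subset P$ whose complements in $P$ have measure less than $1/4$. Redefine $f_k$ and $g_k$ to be zero outside $F$ and $F'$, respectively. They are now Borel functions, and
$$\sum_kc_k=\mathbf 1_{F\times F'}\,\varphi^2,\qquad c_k\ge0,\qquad \sup\sum_k\|f_k\|^2<\infty,\qquad\sup\sum_k\|g_k\|^2<\infty.\tag{18}$$

**Step 4.** We bound the total share from below. Define $\Lambda^\mu_\varepsilon$ by (9), with $d\mu(x)\,d\mu(y)$ in place of $dx\,dy$. Let $\varepsilon\le1/6$ and $\tau\in[1,2]$. For $s\in[1/3,4/3]$ and $x,y\in Q$, the number $t=s+x\cdot y-\varepsilon\tau$ lies in $[0,2]$.

These triples $(s,x,y)$ form a set of measure one. Each of the conditions $(s,x)\notin F$ and $(t,y)\notin F'$ removes measure less than $1/4$. By (18),
$$\sum_k\Lambda_\varepsilon^\mu(c_k)\ge\frac12\qquad(0<\varepsilon\le1/6).\tag{19}$$

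**Step 5.** We show that each term in (19) tends to zero. Let $l\le m$ be a positive integer, and write $x=(x',x'')$ and $y=(y',y'')$ with $x',y'\in\mathbb R^l$. For fixed $x'',y''$, the functions
$$(s,x')\mapsto f_k(s,x',x''),\qquad(t,y')\mapsto g_k(t+x''\cdot y'',\,y',y''),\tag{20}$$
extended by zero, form an admissible pair on $\mathbb R^{1+l}$ with values in $V_k$. Its value of $\Lambda_\varepsilon$ is at most $2$. By Fubini's theorem, $\Lambda^\mu_\varepsilon(c_k)$ is the average of these values over $x'',y''$, multiplied by a constant depending only on $l$.

If $m$ is finite, take $l=m$. If $m=\infty$, take $l$ so large that $d_{l+2}>\dim V_k$. In both cases, Lemma 7 and dominated convergence give
$$\lim_{\varepsilon\to0}\Lambda^\mu_\varepsilon(c_k)=0\qquad\text{for every }k.\tag{21}$$
For finitely many blocks this contradicts (19), which proves (iii).

**Step 6.** We interchange the limit and the sum when $n\ge6$. Now $m\ge4$, so we may use (20) with $l=4$. Lemma 6 gives
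$$\Lambda^\mu_\varepsilon(c_k)\le C\int_P\big(\|f_k\|^2+\|g_k\|^2\big)\,ds\,d\mu,$$
with $C$ independent of $k$ and $\varepsilon$. By (18), the right side is summable in $k$. Together with (21), dominated convergence yields $\sum_k\Lambda^\mu_\varepsilon(c_k)\to0$. This contradicts (19) and proves (ii). □

Since the proof used only (15), Lemma 1 and (6) give the following statement about iterations.

**Corollary 1.** *Let $6\le n\le\infty$. For every block scheme with $\dim E_k<d_n$ for all $k$, there is an input $w=\pm uu^\top$ for which either $\{a_j\}$ in (14) is unbounded, or $\{x_j\}$ converges to a point other than $P_{K_n}w$.*

For finitely many blocks, the existence of multipliers need not be assumed.

**Corollary 2.** *Let $3\le n<\infty$. Suppose that $K_n=\pi(V\cap(C_1\times\dots\times C_r))$, where $\pi$ is linear, $V$ is an affine subspace, and the sets $C_k\subset\mathbb R^{\kappa_k}$ are closed and convex. Then $\max_k\kappa_k\ge n(n+1)/2$.*

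**Proof.** Take a relative interior point $\bar p$ of $V\cap\prod_kC_k$. Replace each $C_k$ by the face that contains $\bar p_k$ in its relative interior. The intersection is unchanged, and $V$ now meets the relative interior of the product.

Let $L$ be the normal cone operator of $\{(\pi p,p):p\in V\}$, and let $M_k=N_{C_k}$. By the normal cone sum rule ([21], Corollary 23.8.1), these data split $N_{K_n}$. Apply Theorem 3(iii). □

We now return to problem (1). Suppose that $B_1$ and $B_2$ have splittings, with associated mappings $T,S$ and $T',S'$. Replace each resolvent in (2) by a single pass of its scheme:
$$\Phi(x,a,b)=\big(T(w,a),\ S(w,a),\ S'(Ax,b)\big),\qquad w=x+\gamma A^*\big(T'(Ax,b)-Ax\big).$$

**Corollary 3.** *Suppose that $B_1$ and $B_2$ have splittings, $\Gamma\ne\emptyset$, and $\gamma$ is as in (2). Then the sequence $z_0=0$, $z_{j+1}=\frac{j+1}{j+2}\Phi z_j$ converges in norm, and the first component of its limit lies in $\Gamma$.*

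**Proof.** Put $v=T'(Ax,b)$. Since $\gamma\|A\|^2\le1$, expanding the square gives
$$\|\Delta w\|^2\le\|\Delta x\|^2+\gamma\big(\|\Delta v\|^2-\|A\Delta x\|^2\big).$$
Combining this with (5) for both schemes shows that $\Phi$ is nonexpansive in the Hilbert norm
$$\Big(\|x\|^2+\tfrac12\|a\|^2+\tfrac\gamma2\|b\|^2\Big)^{1/2}.$$
By (6), the first components of the fixed points of $\Phi$ are exactly the points of $\mathrm{Fix}(G)$. The conclusion follows from Lemmas 1 and 2. □

In particular, if each $B_i$ is covered by Theorem 2 or Theorem 3(i), a consistent problem (1) is solved using only affine mappings and coordinatewise absolute values.

**Remark 1.** The obstruction in Theorem 3(ii) lies in the existence of multipliers at every point of the graph. Let $H$ be separable and let $z_i=(x_i,x_i^*)$ be distinct points forming a dense subset of the graph of a maximal monotone operator $B$. With $\{e_i\}$ the standard basis of $\ell^2$, put
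$$p(z_i)=e_i,\qquad q(z_j)=\sum_{i<j}\langle x_i-x_j,\,x_i^*-x_j^*\rangle\,e_i.$$
Lemma 3 gives a scheme with scalar blocks whose graph contains every $z_i$. By maximality of $B$, this graph is a dense subset of $\mathrm{Gph}(B)$.

**Remark 2.** The monotonicity of the coupling, that is, the joint nonexpansivity of $U$, is also essential. Let $B$ be any maximal monotone operator on $\mathbb R^d$ and let $0<\theta<1$. The strict contraction $\theta(2J^B-I)$ equals $2J^{B'}-I$ for a strongly monotone Lipschitz operator $B'$. For a scalar splitting of $B'$, iteration (14) gives
$$\tfrac12\big(w+\theta^{-1}U_1(w,Ra_j)\big)\to J^Bw.$$
Thus an arbitrarily small amplification of the output computes every finite-dimensional resolvent. It no longer guarantees (5), on which Corollary 3 rests.

## 4. Conclusions

We have studied exact splitting with countably many blocks, monotone affine coupling and square-summable multipliers. It is equivalent to strong convergence of the associated iteration to the resolvent. One-dimensional blocks suffice for finite-dimensional strongly monotone Lipschitz operators, and for real semidefinite constraints of order at most five. From order six on, including the Hilbert–Schmidt case, a semidefinite constraint cannot be split into blocks of smaller dimension.

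The positive results are existence theorems with infinite-dimensional auxiliary variables, and we make no claim about their numerical efficiency. Two questions remain open. The least dimension in which some maximal monotone operator has no splitting into one-dimensional blocks lies between $2$ and $21$, but we have not determined it. We also do not know whether Theorem 2 holds in infinite-dimensional separable Hilbert spaces.
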